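# Count the Clumps: Kemeny's Constant and Estimating the Unseen in a Markovian Sequence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimating the entropy, and the sorted vector of probabilities, of the stationary distribution of an unknown Markov chain from one trajectory. For i.i.d. data on $k$ symbols, both tasks take order $k/\log k$ samples. Discounting the sample size by the mixing time $T$ suggests that a chain needs $kT/\log k$ steps. We show that this can be pessimistic by a polynomial factor, and that the role of the alphabet size is played by *Kemeny's constant* $K$, the mean time needed to hit a state drawn from the stationary distribution. The minimax mean squared error for the entropy is of order
$$\Big(\frac{K}{n\log (K/T)}\Big)^2+\frac{T\log^2K}{n},$$
and a linear-time estimator attains it without assuming reversibility. We also estimate the sorted distribution, and every separable Lipschitz functional, with error of order $\sqrt{K/(n\log(n/T))}$ plus an explicit remainder. This leading term is optimal for the sorted distribution. The Markov property is essential: hidden Markov processes with the same hitting and mixing times can require $T$ times as many observations.

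## 1 Introduction

A sample from a large alphabet leaves many symbols unobserved, and two questions can be asked about them. The first is how much probability they carry in total, which is the missing mass problem of Good (1953). The second is how that probability is divided among them. The second question must be answered in order to estimate the entropy of the source, its distance to a reference distribution, or the list of its probabilities in decreasing order. For i.i.d. data, all of these can be estimated from a sample that is a logarithmic factor smaller than the alphabet (Valiant and Valiant, 2011).

Many sources of interest produce dependent data. We may want the entropy of word frequencies from running text, the popularity profile of a network from a crawl, or the distance between a sampler's equilibrium and its target from a single run. Pananjady, Muthukumar and Thangaraj (2024) answered the first question for Markov chains, and asked about other functionals of the chain. This paper addresses the second question.

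Let $X_1,\dots,X_n$ be a stationary, irreducible Markov chain on a finite and unknown state space $\mathcal X$ of size $k$. Write $P$ for its transition matrix and $\pi$ for its stationary distribution. Our estimands are the entropy $H(\pi)=\sum_x\pi_x\log(1/\pi_x)$ and the decreasing rearrangement $\pi^\downarrow$ of $\pi$. We are given an integer $T\ge1$ such that
$$\beta(t):=\sum_x\pi_x\|P^t(x,\cdot)-\pi\|_{\mathsf{TV}}\le 2^{-\lfloor t/T\rfloor}\qquad\text{for all }t\ge0. \tag{1}$$
Any upper bound on the usual mixing time $\mathsf{t_{mix}}(1/4)$ is a valid choice of $T$ (Levin and Peres, 2017). A reversible chain with relaxation time $t_{\rm rel}$ has $\beta(t)\le\frac12\sqrt k\,e^{-t/t_{\rm rel}}$, so $T=\lceil t_{\rm rel}\log 2k\rceil$ is also valid in that case.

Our results are stated in terms of the mean hitting times of the stationary chain and their average,
$$h_x:=\mathbb E\min\{t\ge1:X_t=x\},\qquad K:=\sum_x\pi_xh_x .$$
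The average $K$ is Kemeny's constant. It is the trace of the fundamental matrix (Kemeny and Snell, 1960), so if $1,\sigma_2,\dots,\sigma_k$ are the eigenvalues of $P$, then
$$K=1+\sum_{j=2}^k\frac1{1-\sigma_j}. \tag{2}$$
An i.i.d. sequence has $K=k$. In general, $\mathrm{Re}\,(1-\sigma_j)^{-1}\ge1/2$, and Eq. (1) forces $|\sigma_j|\le2^{-1/T}$. Hence
$$k/2\le K\le 2kT. \tag{3}$$

### 1.1 Related work

In the i.i.d. setting, Valiant and Valiant (2011) established the $k/\log k$ threshold. Wu and Yang (2016) and Jiao et al. (2015) found the minimax rate for the entropy, and Han, Jiao and Weissman (2018) treated the sorted distribution. Distribution-dependent guarantees, under which $n$ samples behave like $n\log n$, were given by Valiant and Valiant (2016) and Hao and Orlitsky (2020).

For Markov chains, the literature on unseen states has concentrated on their mass. The windowed Good–Turing estimator of Pananjady et al. (2024) has mean squared error of order $T/n$ up to a logarithm, and Skorski (2026) removed that logarithm. Nakul, Muthukumar and Pananjady (2025, 2026) studied count probabilities and next-token functionals of dependent sequences. A separate line of work concerns the entropy *rate*. Han et al. (2018) showed that order $k^2/\log k$ steps suffice for reversible chains with relaxation time $O(k/\log^3k)$, by applying an i.i.d. estimator to each row of $P$. We know of no earlier guarantee for $H(\pi)$ or $\pi^\downarrow$ that covers general chains with $n=o(K)$.

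We borrow several tools.

- That visits to a rare state arrive in Poisson clumps of geometric size is the clumping heuristic of Aldous (1989).
- Nearly independent blocks are standard (Yu, 1994), and blocks of geometric length appear in the stationary bootstrap (Politis and Romano, 1994).
- Digamma corrections to the empirical entropy go back to Grassberger (1988).
- Our bias correction extrapolates in the sample size, following Good and Toulmin (1956), with Chebyshev weights related to those of Wu and Yang (2019).
- Section 5 uses deconvolution kernels (Stefanski and Carroll, 1990).
- Lemma 1(c) is close in spirit to Skorski's (2026) second-moment bound for the mass seen only inside a window.

### 1.2 Contributions and organization

- In Section 3, we show that windows of geometric length make the clumping heuristic *exact*. Within such a window, the visits to each state follow a two-parameter law, whatever the chain. This yields a linear-time entropy estimator.
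- In Section 4, Theorems 1 and 2 determine the minimax risk for $H(\pi)$ in terms of $K$, $T$ and $n$, up to universal constants.
- In Section 5, Theorem 3 gives a chain-by-chain guarantee for $\pi^\downarrow$ and for all separable Lipschitz functionals, together with a lower bound. Proposition 1 shows that mixing alone does not suffice for such a guarantee.

Section 2 gives examples, and Section 6 contains the proofs.

**Notation.** We write $N=n/T$, and $a\wedge b$ for the minimum of $a$ and $b$. Logarithms are natural. The relations $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants, and $c,C$ denote such constants. We write $\|U\|_2=(\mathbb EU^2)^{1/2}$ for a random variable $U$. The digamma function is $\psi$, and $G_j$ is a sum of $j$ independent standard exponential variables. Sorted vectors are padded with zeros.

## 2 From i.i.d. to Markov: Revisiting the effective sample size

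Partition $\mathcal X$ into $k_0$ clusters, and fix a distribution $p$ on the clusters. At each step, redraw the current cluster from $p$ with probability $\gamma=1-4^{-1/T}$, and otherwise keep it. Then output a uniformly random state of the current cluster. We call this a *clustered sticky chain*. It is reversible, its mixing time is at most $T$, and $3/(4T)\le\gamma\le2/T$. By Eq. (2),
$$K=1+(k_0-1)/\gamma+(k-k_0). \tag{4}$$

If all clusters are singletons, then $K\asymp kT$, and the trajectory consists of about $n/T$ independent draws, each repeated. Discounting the sample size by $T$ is correct here. If there are only two clusters, then $K\asymp k+T$. The weights of the clusters are learned slowly, but each step supplies a fresh draw from inside a cluster.

For a less artificial example, take the lazy random walk on a three-dimensional torus with $k$ vertices and unknown edge conductances in $[1,2]$. Effective resistances are bounded, so the commute time identity gives $K\asymp k$. The relaxation time is of order $k^{2/3}$ (Levin and Peres, 2017). Thinning the walk to get $k/\log k$ independent samples takes at least order $k^{5/3}/\log k$ steps. We will show that $O(k/\log k)$ steps suffice for any fixed accuracy, even though the missing mass of such a trajectory tends to one.

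In general, we do not know the geometry of the chain, and a state may be counted often either because it is reached often or because it is hard to leave. An estimator must separate these two effects for states that it sees once or never.

## 3 Methodology: Counting and weighing clumps

### 3.1 A first step: Windows of geometric length

Set
$$w=T\lceil5\log N\rceil,\qquad m=n/8,\qquad b=m/w,\qquad L=\lceil(\log N)/50\rceil .$$
Draw two independent $\mathrm{Poi}(b)$ variables, which give the numbers of windows in a first and a second group. Lay all the windows along the trajectory from left to right. Their lengths are independent geometric variables on $\{1,2,\dots\}$ with mean $w$, and each window is followed by $w$ unused steps. Give every position an independent standard exponential weight. If the windows do not fit, or if $N$ is below a universal constant $N_0$, our estimators return a default value: zero, or a point mass.

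The visits to $x$ within one window, if there are any, form a *clump*. Let $A_x$ and $A_x'$ be the numbers of clumps of $x$ in the two groups. Let $S_x$ be the total weight of the visits to $x$ in the first group, and put $\widehat\pi_x=S_x/m$.

Both the chain and the window length are memoryless. Consequently, the weight of a clump is exactly exponential, with mean
$$g_x=\sum_{t\ge0}(1-1/w)^tP^t(x,x)\ \ge1 .$$
Let $u_x$ be the probability that a window visits $x$, and let $\lambda_x=bu_x$. Lemma 1 below shows that if the windows are independent, then
$$A_x,A_x'\sim\mathrm{Poi}(\lambda_x),\qquad S_x\mid A_x\sim g_xG_{A_x},\qquad \pi_x=\frac{\lambda_xg_x}{m},\qquad\frac1{\lambda_x}\lesssim\frac{h_x}n+\frac1b . \tag{5}$$
The last relation is the source of Kemeny's constant. A rare state $x$ has its own effective sample size, which is at least of order $n/h_x$ and involves no factor of $T$.

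### 3.2 The clump-corrected entropy estimator

Let $\mathrm{Ch}_L$ be the Chebyshev polynomial of degree $L$, and define weights $q_1,\dots,q_L$ by
$$Q(r)=\sum_{\ell=1}^Lq_\ell r^\ell=r\cdot\frac{1-\mathrm{Ch}_L(2r-1)}{2L^2(1-r)}.$$
A state with $j\ge1$ clumps receives the correction
$$\Delta(j)=\frac1j-\sum_{\ell=1}^Lq_\ell\int_{\ell/L}^1(1-v)^{j-1}\frac{dv}v ,$$
and we set $\Delta(0)=0$. With $Z=\sum_x\widehat\pi_x$, define
$$\widehat H_0=\sum_{x:A_x\ge1}\widehat\pi_x\Big(\log\frac1{\widehat\pi_x}+\Delta(A_x)\Big),\qquad\widehat H=\frac{\widehat H_0+Z-1}{Z}. \tag{6}$$
If $Z\notin[1/2,2]$, we set $\widehat H=0$ instead. The term $1/j$ corrects the bias of states with many clumps, and the sum over $\ell$ accounts for states with few or none.

### 3.3 Linear time implementation

One pass with a dictionary computes all pairs $(A_x,S_x)$. The integrals $I_j(t)=\int_t^1(1-v)^{j-1}dv/v$ satisfy $I_1(t)=\log(1/t)$ and $I_{j+1}(t)=I_j(t)-(1-t)^j/j$. Since $A_x\le n/w$ and $L\le w$, all required values of $\Delta$ can be tabulated in $O(n)$ arithmetic operations.

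## 4 Theoretical results on entropy estimation

### 4.1 Risk guarantee for the clump-corrected estimator

**Theorem 1.** *For every chain satisfying Eq. (1) and every $n\ge2T$,*
$$\mathbb E\big(\widehat H-H(\pi)\big)^2\lesssim\Big(\frac{K}{n\log(n/T)}\Big)^2+\frac{T\log^2(2K)}n .$$

The estimator does not use $k$ or $K$. A crude bound on the mixing time also suffices for the first term, since any $T\le n^{0.9}$ gives $K/(n\log n)$ up to a constant. For i.i.d. data we have $T=1$ and $K=k$, and we recover the rate of Wu and Yang (2016) and Jiao et al. (2015). For the torus of Section 2, the choice $T\asymp k^{2/3}\log k$ gives the claim made there.

The theorem also applies to $r$-grams. Suppose that $k_r$ strings of length $r$ have positive probability. The chain $(X_t,\dots,X_{t+r-1})$ has the same nonzero eigenvalues as $P$, so its Kemeny constant is $K+k_r-k$. It satisfies Eq. (1) with $T+r$ in place of $T$. Thus, when $k_r\ge K$ and $T+r\le n^{0.9}$, the first term has the same order as it would for *independent* $r$-grams.

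In particular, subtracting the estimates for $r=2$ and $r=1$ estimates the entropy rate. This is consistent when $T\le k$ and $n\gg k^2/\log k$, which extends the sufficient condition of Han et al. (2018) to nonreversible chains.

### 4.2 Minimax optimality

Let $\mathcal P(K,T)$ be the class of chains that satisfy Eq. (1) and have Kemeny constant at most $K$.

**Theorem 2.** *If $K\ge8T$ and $n\ge K/\log(K/T)$, then*
$$\inf_{\widetilde H}\sup_{P\in\mathcal P(K,T)}\mathbb E\big(\widetilde H-H(\pi)\big)^2\asymp\Big(\frac K{n\log(K/T)}\Big)^2+\frac{T\log^2K}n .$$
*The lower bound already holds over reversible chains with mixing time at most $T$.*

Hence, for $\epsilon\le c$, the trajectory length needed for root mean squared error $\epsilon$ is
$$\Theta\Big(\frac{K}{\epsilon\log(K/T)}+\frac{T\log^2K}{\epsilon^2}\Big).$$
Once $K$ is fixed, the mixing time contributes an additive cost and shrinks a logarithm. The hard chains in the proof can be built with any ratio $K/k$ between $1$ and $T$, up to constants, so the result is tight throughout the range in Eq. (3).

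## 5 Estimating the sorted distribution and Lipschitz functionals

We next consider functionals $F(\pi)=\sum_xf_x(\pi_x)$, where each known function $f_x$ belongs to
$$\mathcal F=\{f:[0,1]\to\mathbb R:\ f(0)=0\text{ and }f\text{ is 1-Lipschitz}\}.$$
For example, $f_x(p)=(p-\pi^*_x)_+$ gives the total variation distance from $\pi$ to a reference distribution $\pi^*$.

The model (5) lets us observe both factors of $\pi_x=\lambda_xg_x/m$ through *known additive noise*. For the second factor, $\log S_x$ is $\log g_x$ plus the logarithm of a gamma variable. For the first, let $Y_x$ be the square root of a chi-squared variable with $2A_x'+1$ degrees of freedom. The Poisson mixture representation of the noncentral chi-squared law gives
$$Y_x\overset{d}=\big|\sqrt{2\lambda_x}+\mathcal N(0,1)\big|. \tag{7}$$
We shrink both noises by a factor $\sqrt L$ through deconvolution.

Let $\xi$ have density proportional to $(\sin(t/4)/t)^4$. Then $\mathbb E\xi^2<\infty$, and the characteristic function $\kappa$ of $\xi$ vanishes outside $[-1,1]$. Define real functions $\rho_0,\rho_1,\dots$ through their Fourier transforms $\widehat\rho(\omega)=\int e^{i\omega t}\rho(t)\,dt$:
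$$\widehat\rho_0(\omega)=\kappa\Big(\frac\omega{\sqrt L}\Big)e^{\omega^2/2},\qquad\widehat\rho_j(\omega)=\kappa\Big(\frac\omega{\sqrt{jL}}\Big)\frac{\Gamma(j+1)}{\Gamma(j+1+i\omega)}\quad(j\ge1). \tag{8}$$

Put $M=b^{1/3}$, and let $[p]$ be the point of $[n^{-2},1]$ nearest to $p$. We attach a signed measure $\nu_x$ on $[n^{-2},1]$ to each state with $A_x\ge1$. If $A_x>M$, then $\nu_x$ is the unit mass at $[\widehat\pi_x]$. Otherwise it is given by
$$\nu_x(\varphi)=\mathbb E_{Y_x\mid A'_x}\iint\varphi\Big(\Big[\tfrac12\,\widehat\pi_x\,e^z\,(Y_x+y)^2\Big]\Big)\rho_0(y)\,\rho_{A_x}(z)\,dy\,dz .$$

Write $\bar f(p)=f(p)/p$. Our estimate $\widehat F$ is $\sum_x\widehat\pi_x\nu_x(\bar f_x)$, clipped to $[-1,1]$. Our estimate $\widehat p$ of $\pi^\downarrow$ is a sorted, finitely supported probability vector that minimizes
$$d(p)=\sup_{f\in\mathcal F}\Big|\sum_jf(p_j)-\sum_x\widehat\pi_x\nu_x(\bar f)\Big|$$
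to within $1/n$. For definiteness, take the first such vector in an enumeration of those with rational entries.

**Theorem 3.** *Suppose that Eq. (1) holds and $n\ge2T$, and define*
$$\mathcal E=\sum_x\pi_x\bigg(1\wedge\sqrt{\frac{h_x}{n\log(n/T)}}\bigg)\ \le\ \sqrt{\frac K{n\log(n/T)}} .$$

*(a) For every choice of $f_x\in\mathcal F$, we have $\mathbb E|\widehat F-F(\pi)|\lesssim\mathcal E+(T/n)^{1/7}$.*

*(b) We have $\mathbb E\|\widehat p-\pi^\downarrow\|_1\lesssim\mathcal E+(T/n)^{1/7}\log n$.*

*(c) If $K\ge8T$ and $n\ge K/\log(K/T)$, then every estimator of $\pi^\downarrow$ has expected $\ell_1$ error at least $c\sqrt{K/(n\log(n/T))}$ on some reversible chain in $\mathcal P(K,T)$.*

For comparison, $n$ times the variance of the empirical frequency of $x$ converges to $\pi_x^2(2h_x-1)-\pi_x$ (Kemeny and Snell, 1960). This corresponds to a relative error of order at most $\sqrt{h_x/n}$. The quantity $\mathcal E$ has the same form, state by state, for a trajectory that is $\log(n/T)$ times longer.

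Suppose that $K/T\ge\max\{8,\log^{16}K\}$ and $(T/K)^{1/16}\le\epsilon\le c$. Then parts (b) and (c) show that learning $\pi^\downarrow$ to within $\epsilon$ takes
$$\Theta\Big(\frac K{\epsilon^2\log(K/T)}\Big)\ \text{steps.}$$

Guarantees for the missing mass extend from Markov chains to general mixing processes (Nakul et al., 2025). Theorem 3 does not.

**Proposition 1.** *Let $k\ge2$ and $1\le T\le k$. There is a family of stationary hidden Markov processes on $k$ symbols, with hidden mixing time at most $T$ and with $h_x\lesssim k$ for every symbol, that has the following property. If $n\le kT/\log k$, every estimator of the sorted marginal distribution has worst-case expected $\ell_1$ error at least $c$.*

## 6 Proofs

Section 6.1 collects the probabilistic facts used in both upper bounds. Two analytic lemmas are deferred to Appendix A.

### 6.1 Preliminary decompositions and notation

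When $N<N_0$, the default values satisfy Theorem 1 and Theorem 3(a, b), by Eq. (3). We therefore assume that $N$ is large. Note that $b\asymp N/\log N$.

**Reduction to independent windows.** The total length of the windows and gaps is compound Poisson with mean $4bw=n/2$. By a Chernoff bound, it exceeds $n$ with probability at most $e^{-cb}$. Given the layout, replacing the windows by independent stationary paths costs at most $\beta(w)\le N^{-3}$ per window in total variation.

Our data can therefore be coupled, outside an event of probability $N^{-2}$, with the *independent model*. In this model the two groups are independent Poisson processes of weighted windows, each with total intensity $b$. The losses in Theorem 3 are at most $2$, and we bound $|\widehat H|$ in Section 6.2. We work in the independent model from now on.

For a single window, let $V$ be the set of states it visits, and let $s_x$ be the total weight of its visits to $x$.

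**Lemma 1.** *The following hold for a stationary window.*

*(a) Given $x\in V$, the weight $s_x$ is exponential with mean $g_x$. Moreover, $u_xg_x=w\pi_x$.*

*(b) We have $1/u_x\le2e(1+2h_x/w)$.*

*(c) For all numbers $\varepsilon_x\in[0,1]$,*
$$\mathbb E\Big(\sum_{x\in V}\varepsilon_x(g_x+s_x)\Big)^2\le8w^2\sum_x\pi_x\varepsilon_x .$$

We prove Lemma 1 at the end of this subsection. Parts (a) and (b) give Eq. (5), which in turn gives a Good–Turing identity. For any function $\Psi$ for which the expectations exist,
$$\mathbb E\big[\widehat\pi_x\Psi(A_x,S_x)\big]=\pi_x\,\mathbb E\,\Psi(J+1,\ g_xG_{J+2}),\qquad J\sim\mathrm{Poi}(\lambda_x). \tag{9}$$
To see this, use $\mathbb E[G_j\phi(G_j)]=j\,\mathbb E\phi(G_{j+1})$ and $j\Pr\{J=j\}=\lambda_x\Pr\{J=j-1\}$. We will also use
$$\mathbb E\frac1{J+1}\le1\wedge\frac1{\lambda_x},\qquad\mathbb E(G_{J+2}-\lambda_x)^2=2\lambda_x+6 . \tag{10}$$

The statistics of different states can be strongly dependent. Part (c) controls the effect of this dependence. Let $\nabla_WU$ be the change in a statistic $U$ when a fixed window $W$ is added to one of the groups.

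**Lemma 2.** *Let $U=\sum_xU_x$, where $U_x$ is a square-integrable function of $(A_x,S_x,A_x')$, and let $\varepsilon_x\in[0,1]$. Suppose that $\|\nabla_WU_x\|_2\le\Lambda\varepsilon_x(g_x+s_x)/m$ for each group and every fixed window $W$ that visits $x$. Then*
$$\operatorname{var}(U)\le\frac{16\Lambda^2}{b}\sum_x\pi_x\varepsilon_x .$$

*Proof.* For a square-integrable function of a Poisson process with intensity measure $\mu$, the Poincaré inequality states that $\operatorname{var}(U)\le\int\|\nabla_WU\|_2^2\,\mu(dW)$ (Last and Penrose, 2017, Theorem 18.7). Only states visited by $W$ contribute to $\nabla_WU$. Minkowski's inequality and Lemma 1(c) therefore bound the integral by $2b\,(\Lambda/m)^2\cdot8w^2\sum_x\pi_x\varepsilon_x$. Finally, $m=bw$. ∎

#### 6.1.1 Proof of Lemma 1

(a) A window is the stationary chain, stopped after each step with probability $1/w$. By the strong Markov property, each visit to $x$ is the last one with the same probability, regardless of the past. Given $x\in V$, the number of visits is thus geometric on $\{1,2,\dots\}$, with mean $g_x$. A geometric sum of standard exponentials is exponential. Computing $\mathbb Es_x$ in two ways gives $u_xg_x=w\pi_x$.

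(b) Let $\tau=\min\{t\ge1:X_t=x\}$. Markov's inequality, a union bound and stationarity give
$$\tfrac12\le\Pr\{\tau\le2h_x\}\le\lceil2h_x/w\rceil\Pr\{\tau\le w\}.$$
A window has length at least $w$ with probability $(1-1/w)^{w-1}\ge1/e$, so $u_x\ge\Pr\{\tau\le w\}/e$.

(c) Write $\bar\varepsilon=\sum_x\pi_x\varepsilon_x$. The length and weights are independent of the chain, and the total weight is exponential with mean $w$. Hence
$$\mathbb E\Big(\sum_x\varepsilon_xs_x\Big)^2\le\mathbb E\Big[\sum_x\varepsilon_xs_x\cdot\sum_ys_y\Big]=\bar\varepsilon\,\mathbb E\Big(\sum_ys_y\Big)^2=2w^2\bar\varepsilon .$$

Next, for $x\in V$, let $V_x$ be the set of states visited at or after the first visit to $x$. Ordering pairs of states by their first visits gives
$$\Big(\sum_{x\in V}\varepsilon_xg_x\Big)^2\le2\sum_{x\in V}\varepsilon_xg_x\sum_{y\in V_x}g_y .$$
From the first visit to $x$ onward, the window is a fresh window started at $x$. The product $g_y\Pr\{y\in V_x\mid x\in V\}$ is its expected number of visits to $y$. Summing over $y$ gives its expected length, which is $w$. The last display therefore has expectation at most $2w\sum_x\varepsilon_xg_xu_x=2w^2\bar\varepsilon$. Combining the two bounds proves the claim. ∎

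### 6.2 Proof of Theorem 1

Set
$$B=6^LL^2\lesssim N^{1/20},\qquad\varepsilon_x=1\wedge\lambda_x^{-1/2},\qquad D=\sum_x\frac{\pi_x}{\lambda_x}\lesssim\frac Kn+\frac1b,$$
where the last bound comes from Eq. (5). Note that $\sum_x\pi_x\varepsilon_x\le\sqrt D$. By Lemma 3, for every $j\ge1$,
$$|j\Delta(j)-1|\le6^LL\,(1-1/L)^j\le B/\sqrt j . \tag{11}$$

The ratio $\widehat H_0/Z$ equals the entropy of $\widehat\pi/Z$, minus $\log Z$, plus an average of values of $\Delta$. Thus $|\widehat H|\lesssim\log k+B$ always. The variable $bZ$ is a sum of $\mathrm{Poi}(b)$ standard exponentials, so $\Pr\{Z\notin[1/2,2]\}\le2e^{-cb}$. This event and the failure of the coupling together contribute $O((\log k+B)^2/N^2)$ to the risk, which is negligible.

Let $r_x=\widehat\pi_x/\pi_x$ and $\Phi(r)=\int_1^r\log t\,dt=r\log r-r+1$. When $Z\in[1/2,2]$, rearranging Eq. (6) gives $Z(\widehat H-H(\pi))=U_1+U_2$, where
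$$U_1=\sum_x\widehat\pi_x\Big(\log\frac1{\pi_x}-H(\pi)\Big),\qquad U_2=\sum_x\Big(\widehat\pi_x\Delta(A_x)-\pi_x\Phi(r_x)\Big).$$
It suffices to bound $\|U_1\|_2$ and $\|U_2\|_2$.

#### 6.2.1 Bounding $\|U_1\|_2$

The function $f(x)=\log(1/\pi_x)-H(\pi)$ is centered under $\pi$. Since $\Pr\{\log(1/\pi_{X_1})>t\}\le ke^{-t}$, we have $\mathbb Ef(X_1)^4\lesssim\log^4(2k)$. Applying Cauchy–Schwarz to the difference between the joint and product laws gives
$$|\mathbb Ef(X_1)f(X_{1+t})|\le2\sqrt{\beta(t)\,\mathbb Ef(X_1)^4}.$$
By Eq. (1), the weighted sum of $f$ over one window therefore has mean zero and second moment $O(wT\log^2(2k))$. Hence $\mathbb EU_1=0$ and
$$\|U_1\|_2^2\lesssim\frac{bwT\log^2(2k)}{m^2}\lesssim\frac{\log^2(2K)}N .$$

#### 6.2.2 Bounding $\mathbb E[U_2]$

The identity $\widehat H_0+Z-1-ZH(\pi)=U_1+U_2$ holds everywhere, and $\mathbb EZ=1$. Thus $\mathbb EU_2=\mathbb E\widehat H_0-H(\pi)$.

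Fix $x$ and drop the subscript. We have $\mathbb E[\log G_{J+2}\mid J]=\psi(J+1)+1/(J+1)$ and $\mathbb E(1-v)^J=e^{-\lambda v}$. The integral formula for harmonic numbers gives
$$\mathbb E\psi(J+1)=\psi(1)+\int_0^1\frac{1-e^{-\lambda v}}v\,dv=\log\lambda+\int_1^\infty e^{-\lambda v}\frac{dv}v .$$
Apply Eq. (9), and use $\pi=\lambda g/m$ and $\sum_\ell q_\ell=1$. The contribution of $x$ to $\mathbb E\widehat H_0$ is then
$$\pi\Big(\log\frac1\pi-\sum_\ell q_\ell\int_{\ell/L}^\infty e^{-\lambda v}\frac{dv}v\Big)=\pi\Big(\log\frac1\pi-\int_{\lambda/L}^\infty Q(e^{-v})\frac{dv}v\Big).$$
By Lemma 3, the last integral lies in $[0,1/(L\lambda)]$. Summing over $x$ gives $|\mathbb EU_2|\le D/L$.

#### 6.2.3 Bounding $\operatorname{var}(U_2)$

We first replace $\Phi$ by a Lipschitz function. Define $\Phi_x$ in the same way as $\Phi$, but with the integrand clipped to $[-B\varepsilon_x,B\varepsilon_x]$. Let $\widetilde U_2$ be $U_2$ with $\Phi_x$ in place of $\Phi$. Since $(a-\eta)_+\le a^2/\eta$ for $a\ge0$ and $\eta>0$,
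$$0\le\Phi(r)-\Phi_x(r)\le\frac1{B\varepsilon_x}\Big|\int_1^r\log^2t\,dt\Big|\lesssim\frac{|r-1|^3\wedge(1+r^{3/2})}{B\varepsilon_x}.$$
The variable $\lambda_xr_x=S_x/g_x$ has $j$-th cumulant $j!\,\lambda_x$. It follows that $\mathbb E|r_x-1|^6\lesssim\lambda_x^{-3}$ when $\lambda_x\ge1$, and that $\mathbb Er_x^3\lesssim\lambda_x^{-2}$ when $\lambda_x<1$. In both cases, $\|\Phi(r_x)-\Phi_x(r_x)\|_2\lesssim1/(B\lambda_x)$. Therefore
$$\|U_2-\widetilde U_2\|_2\lesssim D/B\le D/L .$$

We now apply Lemma 2 to $\widetilde U_2$, which depends only on the first group. Add a window that puts weight $s$ on $x$. The term $\pi_x\Phi_x(r_x)$ changes by at most $B\varepsilon_xs/m$.

Dropping subscripts, the other term is $S\Delta(A)/m$. For $j\ge1$ and $t\ge0$, Eq. (11) gives
$$|t\Delta(j)-g|\le(1+B)\,|t/j-g|+Bg/\sqrt j .$$
Given $A$, the variable $S$ has mean $Ag$ and variance $Ag^2$. Conditionally on $A$, both $S\Delta(A)-g$ and $(S+s)\Delta(A+1)-g$ therefore have $L^2$ norm $O\big(B(g+s)/\sqrt{A+1}\big)$. This includes the case $A=0$, where the first quantity is $-g$. By Eq. (10), their difference has $L^2$ norm $O(B\varepsilon_x(g+s))$.

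Lemma 2 thus applies with $\Lambda\lesssim B$, and gives $\operatorname{var}(\widetilde U_2)\lesssim B^2\sqrt D/b$. Collecting the bounds and using Young's inequality,
$$\|U_2\|_2\lesssim\frac DL+\frac{BD^{1/4}}{\sqrt b}\lesssim\frac DL+\frac{L^{1/3}B^{4/3}}{b^{2/3}}\lesssim\frac K{n\log N}+\frac1{\sqrt N}.$$
Together with the bound on $\|U_1\|_2$, this proves the theorem. ∎

### 6.3 Proof of Theorem 3(a, b)

By Lemma 4, each $\nu_x$ has total variation at most $B'=CLe^L$, where $B'\ge1$. Since $1/6-1/50>1/7$,
$$M^{-1/2}+\frac{B'}{M}+\frac{B'M}{\sqrt b}\lesssim N^{-1/7}. \tag{12}$$
If $f\in\mathcal F$, then $\varphi=\bar f$ satisfies $|\varphi|\le1$, and $|\varphi'(p)|\le2/p$ almost everywhere. Hence, whenever $\pi_x\ge n^{-2}$,
$$|\varphi([p])-\varphi(\pi_x)|\le2\big(1\wedge|\log(p/\pi_x)|\big)\le4\,|p/\pi_x-1| . \tag{13}$$
Call $x$ *heavy* if $\lambda_x>2M$, and *light* otherwise.

#### 6.3.1 Bounding the error on heavy states

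A heavy state has $\pi_x\ge\lambda_x/m\ge n^{-2}$. Simultaneously for all such $\varphi$,
$$|\widehat\pi_x\nu_x(\varphi)-\pi_x\varphi(\pi_x)|\le|\widehat\pi_x-\pi_x|+4\widehat\pi_x\Big|\frac{\widehat\pi_x}{\pi_x}-1\Big|+(B'+1)\,\widehat\pi_x\,\mathbb I\{A_x\le M\}.$$
The first term has mean at most $\pi_x\sqrt{2/\lambda_x}$. By Eqs. (9) and (10), the second has mean at most $4\pi_x\sqrt{2\lambda_x+6}/\lambda_x$. By Eq. (9) and Chebyshev's inequality, the third has mean $O(\pi_xB'/M)$. By Eq. (12), the heavy states contribute $O(N^{-1/7})$ in total to both $\mathbb E|\widehat F-F(\pi)|$ and $\mathbb E\,d(\pi)$.

#### 6.3.2 Bounding the bias on light states

Equation (8) says that $\rho_0$ convolved with $\mathcal N(0,1)$ is the law of $\xi/\sqrt L$. It also says that $\rho_j$ convolved with the law of $\log G_{j+1}$ is the law of $\xi/\sqrt{jL}$. Since $\rho_0$ is even, the absolute value in Eq. (7) can be dropped when computing the mean of $\nu_x(\varphi)$.

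The two groups are independent, so Eq. (9) gives $\mathbb E[\widehat\pi_x\nu_x(\varphi)]=\pi_x\,\mathbb E\varphi([\pi_xR_x])$, where
$$R_x=\begin{cases}\exp\Big(\dfrac{\xi'}{\sqrt{(J+1)L}}\Big)\Big(1+\dfrac\xi{\sqrt{2\lambda_xL}}\Big)^2&\text{if }J+1\le M,\\[3mm]G_{J+2}/\lambda_x&\text{if }J+1>M.\end{cases}$$
Here $\xi'$ has the law of $\xi$, and $\xi,\xi',J$ are independent. This is an expectation under a probability measure, so the factor $B'$ does not enter the bias.

In the first case,
$$1\wedge|\log R_x|\lesssim\frac{|\xi'|}{\sqrt{(J+1)L}}+\frac{|\xi|}{\sqrt{\lambda_xL}},$$
and the right side has mean $O((\lambda_xL)^{-1/2})$ by Eq. (10).

The second case contributes $O(M^{-1/2})$ to $\mathbb E(1\wedge|\log R_x|)$. For $\lambda_x\ge M/4$, this follows from Eq. (10). For $\lambda_x<M/4$, the case has probability $O(1/M)$ by Chebyshev's inequality. Equation (13) now yields
$$\big|\mathbb E[\widehat\pi_x\nu_x(\varphi)]-\pi_x\varphi(\pi_x)\big|\lesssim\pi_x\Big(\big(1\wedge(\lambda_xL)^{-1/2}\big)+M^{-1/2}\Big).$$
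This bound also holds if $\pi_x<n^{-2}$, since then $\lambda_xL\le m\pi_xL\le1$ and the left side is at most $2\pi_x$. By Eqs. (5) and (12), the total bias is $O(\mathcal E+N^{-1/7})$, uniformly over the test functions.

#### 6.3.3 Bounding the fluctuation on light states

Let $\varphi_x$ be any measurable functions bounded by $1$. Set $U_x=\widehat\pi_x\nu_x(\varphi_x)$ for light $x$, and $U_x=0$ otherwise. Adding a window to either group changes $U_x$ by at most $B'(2S_x+s_x)/m$. For light $x$, we have $\|S_x\|_2=g_x(\lambda_x^2+2\lambda_x)^{1/2}\lesssim Mg_x$. Lemma 2 with $\varepsilon_x=1$ gives
$$\operatorname{var}\Big(\sum_xU_x\Big)\lesssim\frac{(B'M)^2}b\lesssim N^{-2/7}. \tag{14}$$
This completes the proof of part (a), because $|F(\pi)|\le1$ and clipping cannot increase the error.

For part (b), let $\mu$ be the signed measure $\sum_{x\text{ light}}\widehat\pi_x\nu_x$ minus its expectation. Integration by parts gives
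$$\sup_{f\in\mathcal F}|\mu(\bar f)|\le\big|\mu([n^{-2},1])\big|+2\int_{n^{-2}}^1\big|\mu([n^{-2},p])\big|\,\frac{dp}p .$$
Applying Eq. (14) to indicator functions shows that the right side has mean $O(N^{-1/7}\log n)$. Therefore $\mathbb E\,d(\pi)\lesssim\mathcal E+N^{-1/7}\log n$. Finally, Kantorovich duality on the line gives
$$\|\widehat p-\pi^\downarrow\|_1=\sup_{f\in\mathcal F}\Big|\sum_jf(\widehat p_j)-\sum_xf(\pi_x)\Big|\le d(\widehat p)+d(\pi)\le2d(\pi)+\frac1n .$$
∎

### 6.4 Proofs of Theorem 2 and Theorem 3(c)

The assumptions imply $N\ge\sqrt{K/T}>2$, so the upper bound in Theorem 2 follows from Theorem 1.

For the lower bounds, we use two published results. Consider $n'$ i.i.d. samples from an unknown distribution $p$ on $k_0\ge2$ symbols, with $n'\ge Ck_0/\log k_0$. Then
$$\inf_{\widetilde H}\sup_p\mathbb E\big(\widetilde H-H(p)\big)^2\gtrsim\Big(\frac{k_0}{n'\log k_0}\Big)^2,\qquad\inf_{\widetilde p}\sup_p\mathbb E\|\widetilde p-p^\downarrow\|_1\gtrsim\sqrt{\frac{k_0}{n'\log n'}} . \tag{15}$$
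The first bound is due to Wu and Yang (2016), and the second to Han, Jiao and Weissman (2018).

**Simulation.** A clustered sticky chain uses $1+\mathrm{Bin}(n-1,\gamma)$ draws from $p$. This number has mean at most $3N$, and its law does not depend on $p$. Let $n'=\lceil C'N\rceil$ for a large constant $C'\ge6$. From $n'$ i.i.d. samples, we can simulate the trajectory conditioned on using at most $n'$ draws. The conditioning event has probability at least $1/2$. So every estimator based on the trajectory yields an i.i.d. estimator with at most twice its risk.

**Many clusters.** Take $k_0=\lfloor K/(4T)\rfloor\ge2$ clusters of any common size $r\le T$, and discard those of probability zero. By Eq. (4), Kemeny's constant is at most $k_0(1/\gamma+r)\le K$. We have $H(\pi)=H(p)+\log r$. Also, summing consecutive groups of $r$ entries maps $\pi^\downarrow$ to $p^\downarrow$, and does not increase $\ell_1$ error. For large $C'$, Eq. (15) applies. It gives the first term of Theorem 2, and it gives Theorem 3(c).

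**Two clusters.** Take clusters of sizes $1$ and $r=\lfloor K/2\rfloor$, so that Kemeny's constant is $r+1/\gamma\le K$. Let $p=(\frac12\mp\delta,\frac12\pm\delta)$ with $\delta=1/(8\sqrt{n'})$. The two stationary entropies differ by $2\delta\log r$. By Pinsker's inequality, the two laws of $n'$ draws are within total variation $1/2$. Le Cam's two-point method then gives mean squared error at least $c\delta^2\log^2r\gtrsim T\log^2K/n$. ∎

### 6.5 Proof of Proposition 1

Fix a distribution $p$ on $k$ symbols. The hidden state is a pair consisting of a fair bit and an independent symbol drawn from $p$. The pair is redrawn with probability $\gamma$ at each step. When the bit is $1$, the process outputs the hidden symbol. When it is $0$, the process outputs a fresh uniform symbol. The marginal distribution is $\pi_x=(p_x+1/k)/2$.

Whatever the past, the next $2T$ steps contain $T$ steps with bit $0$ with probability at least $c$. They therefore hit any given symbol with probability at least $c'T/k$, which gives $h_x\lesssim k$.

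If $n\le kT/\log k$, the simulation of Section 6.4 needs only $n'=\lceil C'k/\log k\rceil$ samples from $p$. An estimate of $\pi^\downarrow$ yields an estimate of $p^\downarrow$ with at most twice the error. The second bound in Eq. (15) finishes the proof. ∎

## 7 Discussion

For estimating the entropy and the sorted probabilities of a stationary distribution, Kemeny's constant takes the place of the alphabet size, and the i.i.d. gain of $\log k$ becomes $\log(K/T)$. The argument uses the Markov property in two places. It fixes the law of a clump, and it limits how much weight the states of one window can carry elsewhere in the trajectory.

Several questions remain. First, we do not expect the exponent $1/7$ in Theorem 3 to be sharp, so the rate for $\pi^\downarrow$ at very high accuracy is open. Second, our lower bounds hold over classes of chains. We have not shown that $K/\log(K/T)$ steps are necessary among the chains supported on a prescribed graph, such as the torus. Third, the estimators need an upper bound $T$, and choosing it from the data would matter when $T$ is close to $n$. Finally, we have not optimized constants, run experiments, or addressed the cost of computing $\widehat p$.

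## Appendix A: Technical lemmas

**Lemma 3.** *We have $\sum_\ell q_\ell=1$ and $\sum_\ell|q_\ell|\le6^L$. Moreover, $0\le Q(e^{-v})\le1/(L^2v)$ for all $v>0$.*

*Proof.* Since $\mathrm{Ch}_L(1)=1$ and $\mathrm{Ch}_L'(1)=L^2$, the function $Q$ is a polynomial of degree $L$ with $Q(0)=0$ and $Q(1)=1$. Since $|\mathrm{Ch}_L|\le1$ on $[-1,1]$,
$$0\le Q(e^{-v})\le\frac1{L^2(e^v-1)}\le\frac1{L^2v}.$$
All roots of $\mathrm{Ch}_L(2r-1)$ are positive, so its coefficients alternate in sign. Their absolute values therefore sum to $|\mathrm{Ch}_L(-3)|\le6^L$. Each $2L^2q_\ell$ is a partial sum of the coefficients of $1-\mathrm{Ch}_L(2r-1)$. Hence $\sum_\ell|q_\ell|\le(1+6^L)/(2L)\le6^L$. ∎

**Lemma 4.** *For every $j\ge0$, we have $\big(\int|\rho_j|\big)^2\lesssim Le^L$.*

*Proof.* Apply Cauchy–Schwarz with the weight $a^2+t^2$, optimize over $a$, and use Plancherel's identity. This gives Carlson's inequality,
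$$\Big(\int|f|\Big)^2\le\|\widehat f\|_{L^2}\,\|\widehat f\,'\|_{L^2}.$$

Let $j\ge1$ and $\Omega=\sqrt{jL}$. A translate $f$ of $\rho_j$ has Fourier transform $\kappa(\omega/\Omega)\,v(\omega)$, where
$$v(\omega)=e^{i\omega\psi(j+1)}\,\frac{\Gamma(j+1)}{\Gamma(j+1+i\omega)}.$$
The product formula for $\Gamma$ and the series for $\psi$ give
$$|v(\omega)|^2=\prod_{\ell>j}\Big(1+\frac{\omega^2}{\ell^2}\Big)\le e^{\omega^2/j},\qquad\Big|\frac{v'(\omega)}{v(\omega)}\Big|=\big|\psi(j+1+i\omega)-\psi(j+1)\big|\le\sum_{\ell>j}\frac{|\omega|}{\ell^2}\le\frac{|\omega|}j .$$
On $[-\Omega,\Omega]$, we thus have $|v|\le e^{L/2}$ and $|v'|\le e^{L/2}L/\Omega$. Since $|\kappa|\le1$ and $|\kappa'|\le\mathbb E|\xi|$, it follows that
$$\|\widehat f\|_{L^2}^2\lesssim\Omega e^L,\qquad\|\widehat f\,'\|_{L^2}^2\lesssim L^2e^L/\Omega .$$
Carlson's inequality gives the claim for $j\ge1$. For $\rho_0$, the function $v(\omega)=e^{\omega^2/2}$ satisfies the same two bounds with $j=1$, so the same argument applies. ∎
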